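# What the network is worth for community detection when the signals are weak

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the community reconstruction model of Chiang, Lam, Liu and Poor (2013), in which an unknown connected set of $k$ nodes emits stronger signals than the rest of an $n$-node network. Their guarantees need sufficiently strong signals. We determine, up to factors $n^{o(1)}$, what can be achieved at every fixed signal strength.

Assume that edges are independent with probabilities $\Theta(1/n)$, that the matrix of these probabilities has top eigenvalue tending to $c>1$, and that $k=\Theta(n^\kappa)$ with $0<\kappa<1/2$. Assume also that the signal likelihood ratio is positive and has finite moments. Then one number $\eta\in[1,\infty]$ governs two problems, for every $0<b\le\kappa$. First, the shortest list that captures a fraction $n^{-b}$ of a worst-case community has $n^{\max\{\kappa-b,\,1-\eta b\}+o(1)}$ nodes. Second, exact recovery with an accurate but costly classifier, consulted in $n^b$ rounds, takes $n^{\max\{\kappa,\,1-\eta b\}+o(1)}$ labels. For Gaussian signals with mean shift $\mu<\sqrt{2\log c}$, we have $1/\eta=1-\mu^2/(2\log c)$.

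The lower bounds hold for all algorithms, and a polynomial-time Steiner-tree type algorithm matches them. In Chung–Lu power law graphs with exponent in $(2,3]$, no such signals give a polynomially shorter list than random guessing.

## 1 Introduction

In the community detection problem of Chiang et al. (2013), a cheap classifier gives each node of a network a noisy signal, and the community is known only to be connected. For Gaussian signals on sparse random graphs, they show that a prize-collecting Steiner tree recovers all but a small fraction of the community once the mean shift $\mu$ exceeds a large constant (their Proposition 5.1). Without the network, no constant $\mu$ suffices (their Theorem 5.3). We ask how much of this advantage survives at an arbitrary fixed $\mu$. Their applications suggest two ways to measure it.

**Producing a list of leads.** An investigator who cannot recover most of a group may still want a short list containing some of its members. A random list captures a fraction $\rho$ of the group only if it has about $\rho n$ nodes. How much shorter can the list be?

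**Checking the leads.** Chiang et al. observe that an accurate classifier, such as a human analyst, is often available but too expensive to run on every node. Suppose it is run on selected nodes, in a limited number of batches. How many labels does exact recovery take?

### 1.1 Existing work on connected communities

Earlier results fall into three groups.

**Testing and estimation from node signals.** Arias-Castro et al. (2008) prove that a path from the root of a binary tree can be reliably detected exactly when $\mu\ge\sqrt{2\log2}$. The constant $\sqrt{2\log c}$ below is the analogue of theirs. Arias-Castro et al. (2011) and Qian and Saligrama (2014) study tests for more general clusters. Chitra et al. (2021) study the bias of maximum likelihood estimates of such clusters.

**Planted subgraphs.** The closest predecessor of our lower bound is due to Massoulié et al. (2019). They plant a path in $G_{n,c/n}$ with $c>1$ and no signals. They show that it is undetectable when $k=o(\sqrt n)$, and that a list of $k$ nodes captures only $o(k)$ of it. Lemma 3.3 adapts their second moment bound, and we follow them in comparing alternative routes for a short part of the path. Hou and Liu (2026) use Rényi divergences to bound the constant fraction of a hidden graph that can be recovered from a weighted complete graph.

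**Label queries.** Gadde et al. (2016) count the labels needed to recover a stochastic block model. There the communities have linear size and the information comes from edge densities.

These results do not give the polynomial cost of either task above. That cost is decided by rare parts of the community whose signals happen to be unusually strong.

### 1.2 Our contribution

Under the assumptions in the abstract, we find the exact exponent of both costs.

**Lower bounds.** For a suitably hidden community, a list of $Q$ nodes captures at most a fraction $(Q/n)^{1/\eta}n^{o(1)}$ in expectation. Using $R$ rounds of accurate labels improves this by at most a factor $Rn^{o(1)}$.

**A matching algorithm.** We pack small trees of high prize-collecting value. This attains the optimal exponents for every connected community, whatever its shape.

Signals without the network give exponent $\eta=1$, and so does the network without signals. With both, every Gaussian shift $\mu>0$ gives $\eta>1$.

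### 1.3 Organization

Section 2 gives the model and the main theorem. Section 3 proves the lower bounds. Section 4 gives the algorithm and treats small world and power law graphs. Section 5 works out the Gaussian case.

## 2 The model

Logarithms are natural, and $n\to\infty$ with all other parameters fixed.

**The network.** The graph $G$ has node set $V$, with $|V|=n$. Each pair $\{u,v\}$ of distinct nodes is an edge independently with probability $M_{uv}$. We call the network *balanced* if:

- all entries of the symmetric matrix $M$ lie in $[1/(Bn),B/n]$ for a constant $B$;
- the top eigenvalue $c_n$ of $M$ tends to a constant $c>1$.

The diagonal entries are a convenience and create no loops. Examples are $G_{n,c/n}$ and the supercritical planted partition and Chung–Lu models with all edge probabilities $\Theta(1/n)$. Networks are balanced unless stated otherwise.

The positive top eigenvector $\varphi$, normalized to average $1$, satisfies $c_n\varphi_u\in[1/B,B]$. Its entries thus differ by a factor of at most $B^2$, so the row sums of $M^j$ are within a factor $B^2$ of $c_n^j$. With $A=B^4$, it follows that

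$$\frac{c_n^j}{An}\le (M^j)_{uv}\le\frac{Ac_n^j}{n}\qquad(j\ge1).\tag{1}$$

**The community.** After $G$ is drawn, an adversary chooses a connected set $S$ of known size $k=\Theta(n^\kappa)$, where $0<\kappa<1/2$. The Gaussian analysis of Chiang et al. has $\kappa\le1/4$.

**The signals.** Each node receives an independent signal $x_v$, with law $\mathcal D_1$ on $S$ and $\mathcal D_0$ elsewhere. These laws are fixed, known, and have the same null sets. Write $\mathrm E_0,\mathrm E_1$ for their expectations and $L=d\mathcal D_1/d\mathcal D_0$. We assume $\mathrm E_0L^r<\infty$ for every $r>0$. This covers Gaussian signals and noisy binary classifiers. It excludes the shifted uniform signals of Chiang et al., which identify some members with certainty.

**The exponent.** Define

$$\psi(\theta)=\log\mathrm E_1(L/c)^\theta,\qquad \theta_*=\sup\{\theta\ge0:\psi(\theta)\le0\},\qquad \eta=1+\frac1{\theta_*}\in[1,\infty].$$

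Either $\psi$ is strictly convex, or $L=1$ and $\psi(\theta)=-\theta\log c$. In both cases $\psi<0$ on $(0,\theta_*)$. We will often use

$$c\,\mathrm E_0(L/c)^{1+\theta}=e^{\psi(\theta)}.\tag{2}$$

When $1<\eta<\infty$, the number $1+\theta_*$ is the order at which the Rényi divergence of $\mathcal D_1$ from $\mathcal D_0$ equals $\log c$, and $\eta$ is its conjugate exponent.

**The algorithm.** An algorithm sees $G$ and all signals, and may be randomized. If labels are allowed, then in each round it names a set of nodes and learns which of them lie in $S$.

An algorithm *succeeds* if, with high probability over $G$, it meets its goal with probability $1-o(1)$ uniformly over $S$. It *fails* if, with high probability over $G$, there is an $S$ on which it meets its goal with probability $o(1)$. A task has *cost exponent* $\xi$ if, for every $\delta>0$, some polynomial-time algorithm of cost at most $n^{\xi+\delta}$ succeeds, and every algorithm of cost at most $n^{\xi-\delta}$ fails.

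**Highlight of results and techniques.** Our main result is the following.

**Theorem 2.1.** *Consider a balanced network, $k=\Theta(n^\kappa)$ with $0<\kappa<1/2$, and signals as above. Let $0<b\le\kappa$.*

1. *Suppose the goal is a list containing at least $n^{-b}k$ members, no labels are allowed, and the cost is the length of the list. The cost exponent is $\max\{\kappa-b,\,1-\eta b\}$.*
2. *Suppose the goal is to output $S$ exactly after at most $\lceil n^b\rceil$ rounds, and the cost is the number of labels. The cost exponent is $\max\{\kappa,\,1-\eta b\}$. With unlimited rounds it is $\max\{\kappa,\,1-\eta\kappa\}$.*

In the terminology of Chiang et al., part 1 gives the best $\alpha$ for an $(\alpha,1-n^{-b})$-detector, up to a factor $n^{o(1)}$.

Here is the intuition. Give a tree the value $\prod_v L(x_v)/c$. A community contains about one small tree of value $t$ per $t^{\theta_*}$ members, while the rest of the network contains about $n/t^{1+\theta_*}$ such trees. Taking $t^{\theta_*}=n^b$ leaves $n^{1-\eta b}$ false leads. Roots like $\theta_*$ are classical in the study of high-scoring segments (Karlin and Dembo, 1992) and of multiplicative cascades (Kahane and Peyrière, 1976).

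The main work is to exclude every other strategy. This requires controlling posterior probabilities on polynomially rare events, at distances where the graph is no longer tree-like.

## 3 Lower bound

**Theorem 3.1.** *In the setting of Theorem 2.1, suppose $\eta<\infty$, and let $\delta>0$ and $1\le Q\le n^{1-\eta b-\delta}$. Every algorithm fails at each of the following tasks, even if $S$ is promised to be the node set of a path.*

1. *Output at most $Q$ nodes containing $n^{-b}k$ members, using no labels.*
2. *Output at most $Q$ nodes containing a fixed positive fraction of $S$, using $Q$ labels in $\lceil n^b\rceil$ rounds.*
3. *When $b=\kappa$, output at most $Q$ nodes containing one member, using $Q$ labels in any number of rounds.*

*For general connected communities and every $\eta\in[1,\infty]$, exact recovery with $o(k)$ labels also fails.*

This gives the lower bounds in Theorem 2.1, since a list containing $n^{-b}k$ members must have at least that length.

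### 3.1 Hiding a path

A path is a sequence of distinct nodes, and $|I|$ denotes the number of nodes of a path $I$. For a set of edges $E'$, put $M(E')=\prod_{e\in E'}M_e$. The common nodes and edges of a path $\pi$ and a graph $H$ form a family of disjoint paths, possibly single nodes. We denote this family by $\pi\cap H$, and the remaining edges of $\pi$ by $\pi\setminus H$.

**Lemma 3.2.** *Let $2\le\ell\le k$, and let $W\subseteq V$ omit at most $k$ nodes. Let $\Pi$ consist of the $\ell$-node paths in the complete graph on $W$ for which $s\in\{0,1,2\}$ of the two ends are prescribed distinct nodes. Put $Z=\sum_{\pi\in\Pi}M(\pi)$. For large $n$, every graph $H$ and every nonempty family $\mathcal F$ satisfy*

$$\frac1Z\sum_{\pi\in\Pi:\ \pi\cap H=\mathcal F}M(\pi\setminus H)\ \le\ 2A^2n^s\prod_{I\in\mathcal F}\frac{2A^2\ell}{n}\,c_n^{-|I|}.$$

*Proof.* By (1), all walks with the prescribed ends have total weight at least $c_n^{\ell-1}n^{1-s}/A$. Walks with given values at $j\ge1$ positions have weight at most $A^{j+1}c_n^{\ell-1}n^{1-j}$. Hence the walks that repeat a node or leave $W$ have weight $O(k^2c_n^{\ell-1}n^{-s})$. Since $k^2=o(n)$,

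$$Z\ge c_n^{\ell-1}n^{1-s}/(2A).$$

Suppose $\mathcal F$ has $q$ paths and $\nu$ nodes. There are at most $(2\ell)^q$ ways to position and orient these paths in $\pi$. The other $\ell-1-\nu+q$ edges form $q-1$ nonempty stretches with both ends fixed, and two possibly empty stretches with one end fixed. By (1), their total weight is at most $A^{q+1}c_n^{\ell-1-\nu+q}n^{1-q}$. Divide by $Z$ and use $c_n\le A$. □

Define the *planted law* $\mathbf P$ as follows. Choose a path $P=(v_1,\dots,v_k)$ in the complete graph on $V$ with probability proportional to $M(P)$. Add its edges to an independent sample of the network. Then draw signals with $S=\{v_1,\dots,v_k\}$.

**Lemma 3.3.** *The planted law is within total variation $o(1)$ of the law obtained by sampling $G$ from the model, choosing $P$ uniformly among its $k$-node paths, and then drawing signals.*

*Proof.* Let $Y$ count the $k$-node paths of $G$, and let $\mathrm E$ refer to the unplanted model. Under $\mathbf P$, the graph has density $Y/\mathrm EY$, and $P$ is uniform given the graph. It therefore suffices to show that $\mathrm E(Y/\mathrm EY)^2=1+o(1)$.

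This second moment is the mean of $Y/\mathrm EY$ under $\mathbf P$. Condition on $P$. Paths disjoint from $P$ contribute at most $1$. By Lemma 3.2 with $s=0$, $W=V$ and $H=P$, the others contribute at most

$$2A^2\Big[\prod_{I\text{ subpath of }P}\Big(1+\frac{2A^2k}{n}c_n^{-|I|}\Big)-1\Big]=O(k^2/n).\qquad\square$$

Thus an algorithm fails whenever it meets its goal with probability $o(1)$ under $\mathbf P$.

### 3.2 Guessing one member

The next proposition is the core of the argument. A member remains hard to guess even when all but $O(\log n)$ members are disclosed.

**Proposition 3.4.** *Suppose $\eta<\infty$. For every $\epsilon>0$ there is $d=O(\log n)$ such that the following holds for large $n$, uniformly in $1\le i\le k$ and $1\le Q\le n$. If a set $\hat S$ of at most $Q$ nodes is computed from $G$, the signals and $(v_j)_{|j-i|\ge d}$, then*

$$\mathbf P(v_i\in\hat S)\le n^{3\epsilon}(Q/n)^{1/\eta}.$$

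*Proof.* Choose $\theta\in(0,\theta_*)$ with $\theta/(1+\theta)\ge1/\eta-\epsilon$. By (2) and $\psi(\theta)<0$, there is $c'\in(1,c)$ such that, for large $n$,

$$\mathrm E_1(L/c')^\theta\le1,\qquad c_n\mathrm E_0(L/c')^{1+\theta}\le1.\tag{3}$$

Write $\Gamma(I)=\prod_{u\in I}L(x_u)/c'$. Take $d=\lceil C\log n\rceil$, with $C$ large enough that $(c_n/c')^d\ge n^2$. Set

$$\tau=(n/Q)^{1/(1+\theta)},\qquad r=\lceil1/\epsilon\rceil+1.$$

*Step 1. Change of measure.* Condition on the disclosed nodes and the algorithm's coins. Let $\pi^*=(v_j)_{|j-i|\le d}$ be the window around position $i$, and let $\ell\le2d+1$ be its number of nodes. Let $W$ be $V$ minus the nodes of $P$ outside the window. Define $\Pi$ and $Z$ as in Lemma 3.2, prescribing the $s$ disclosed ends of the window. We index paths in $\Pi$ by the positions of the window. Then $\pi^*=\pi$ with probability $M(\pi)/Z$.

Let $\mathbf P_0$ be the law of the data when only the edges of $P$ outside the window are planted, and all signals in $W$ have law $\mathcal D_0$. Relative to $\mathbf P_0$, the joint density of the data and the event $\pi^*=\pi$ is

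$$z(\pi)=\frac1Z\,\mathbf 1\{\pi\subseteq G\}\prod_{u\in\pi}L(x_u).$$

Put $X_v=n\sum_{\pi:\pi_i=v}z(\pi)$ and $X=X_{v_i}$. For every $\lambda>0$,

$$\mathbf P(v_i\in\hat S,\ X\le\lambda)=\mathrm E_{\mathbf P_0}\sum_{v\in\hat S}\frac{X_v}{n}\mathbf 1\{X_v\le\lambda\}\le\frac{Q\lambda}{n}.\tag{4}$$

It remains to bound the upper tail of $X$. From now on, condition on all of $P$.

*Step 2. A good event.* The cycle rank of a connected graph is its number of edges, minus its number of nodes, plus one. For a constant $g$ chosen below, put $K_1=2^g(r\ell)^2$ and $K=2A^2\ell K_1$. Let $\mathcal G$ be the event that the following all hold.

- **(a)** Every connected subgraph of $G[W]$ that contains $\pi^*$ and has at most $r\ell$ nodes has cycle rank at most $g$.
- **(b)** For any one, two or three disjoint paths of $G[W]$, each meeting $\pi^*$ and having at most $\ell$ nodes, the product of their $\Gamma$-values is at most $\tau$.
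- **(c)** Every path $I$ of $G[W]$ that avoids $\pi^*$ and has at most $\ell$ nodes satisfies $\Gamma(I)\le n/K$.

If (a) fails, then $G[W]$ contains a tree extending $\pi^*$ by some $j\le(r-1)\ell$ nodes, with $g+1$ further edges among its nodes. By Cayley's formula for rooted forests, a given set of $j$ new nodes admits $\ell(\ell+j)^{j-1}\le(r\ell)^j$ such trees. The probability is therefore at most

$$\sum_j\frac{n^j}{j!}\Big(\frac{Br\ell}{n}\Big)^j\Big(\frac{B(r\ell)^2}{n}\Big)^{g+1}\le e^{Br\ell}\Big(\frac{B(r\ell)^2}{n}\Big)^{g+1}.$$

Since $\ell=O(\log n)$, we can fix $g$ so that this is at most $1/n$. Then $K$ is polylogarithmic, and $1\le\tau\le n/K$ for large $n$.

Suppose (a) holds and (b) fails. If one of the offending paths $I$ meets $\pi^*$ in $j$ subpaths, then $I\cup\pi^*$ has cycle rank $j-1$, so $j\le g+1$. The other nodes of $I$ form at most $j+1$ *excursions*: paths avoiding $\pi^*$ with an end adjacent to $\pi^*$. The offending paths thus split into at most $6g+9$ disjoint pieces. After discarding the pieces with $\Gamma\le1$, we have

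$$\prod_{\text{subpaths }J\text{ of }\pi^*}\Gamma(J)^\theta\prod_{\text{excursions }J}\Gamma(J)^{1+\theta}>\tau^\theta.\tag{5}$$

Sum the left side of (5) over all families of at most $6g+9$ disjoint pieces present in $G[W]$, each with at most $\ell$ nodes. Count each excursion together with one edge attaching an end of it to $\pi^*$. There are at most $\ell^2$ subpaths of $\pi^*$, and each has expected factor at most $1$ by (3). Excursions with $j$ nodes have total expected factor at most

$$\ell Ac_n^j\big(\mathrm E_0(L/c')^{1+\theta}\big)^j\le A\ell.$$

Disjoint pieces use different signals and different edges. So the whole sum has expectation at most $(1+2A\ell^2)^{6g+9}$. By Markov's inequality, the probability that (a) holds and (b) fails is at most $n^{o(1)}\tau^{-\theta}$.

By (1), (3) and Markov's inequality with exponent $1+\theta$, condition (c) fails with probability at most $A\ell n(K/n)^{1+\theta}=n^{-\theta+o(1)}$. Altogether,

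$$\mathbf P(\mathcal G^c)\le 1/n+n^{o(1)}\tau^{-\theta}.\tag{6}$$

*Step 3. Conditional means.* For a graph $H\supseteq\pi^*$ with nodes in $W$, let $X(H)$ be the conditional mean of $X$ given that $H\subseteq G$ and given the signals on $H$. Since $\mathrm E_0L=1$,

$$X(H)=\frac nZ\sum_{\pi:\pi_i=v_i}M(\pi\setminus H)\prod_{u\in\pi\cap H}L(x_u).$$

Call $v_i$ and the $s$ disclosed ends *anchors*. Each anchor lies in exactly one path of $\pi\cap H$. Apply Lemma 3.2, and distribute the resulting factor $n^{s+1}$ by giving one $n$ to each anchor. A path containing two or three anchors has more than $d$ nodes, so its surplus factor of at most $n^2$ is absorbed by replacing $c_n$ with $c'$. We obtain

$$X(H)\le2A^2\sum_{\mathcal F}\ \prod_{\substack{I\in\mathcal F\\ \text{with an anchor}}}2A^2\ell\,\Gamma(I)\prod_{\substack{I\in\mathcal F\\ \text{without an anchor}}}\frac{2A^2\ell\,\Gamma(I)}{n},$$

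where $\mathcal F$ ranges over the possible values of $\pi\cap H$.

Now suppose $\mathcal G$ holds, and $H\subseteq G$ is connected with at most $r\ell$ nodes. Two paths with the same ends differ by an element of the cycle space. By (a), $H$ therefore contains at most $K_1$ paths.

There are at most $K_1^3$ choices for the anchored paths, and by (b) each choice contributes at most $(2A^2\ell)^3\tau$. By (b) and (c), each unanchored factor is at most $1/K_1$. Summing over sets of unanchored paths thus gives at most $(1+1/K_1)^{K_1}<3$. Hence

$$X(H)\le y:=6A^2K^3\tau.\tag{7}$$

*Step 4. A high moment.* We bound $X^r$ by adding one path at a time, as Janson et al. (2004) do for subgraph counts. Expand $X^r$ as a sum over $r$-tuples of paths $\pi^1,\dots,\pi^r$, and put $H_j=\pi^*\cup\pi^1\cup\dots\cup\pi^j$. For $j<r$, this graph is connected and has at most $r\ell$ nodes. By (7),

$$X^r\mathbf 1_{\mathcal G}\le\sum_{\pi^1,\dots,\pi^r}\ \prod_{j=1}^r nz(\pi^j)\,\mathbf 1\{X(H_{j-1})\le y\}.$$

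Fix the first $r-1$ paths. The product of all factors other than $nz(\pi^r)$ depends only on the edges and signals of $H_{r-1}$, and vanishes unless $H_{r-1}\subseteq G$. Summing over $\pi^r$ and taking the conditional mean replaces $nz(\pi^r)$ by $X(H_{r-1})$. The last indicator bounds this by $y$.

Repeating the argument shows that $X^r\mathbf 1_{\mathcal G}$ has mean at most $y^r$. Consequently,

$$\mathbf P(\mathcal G,\ X>n^\epsilon y)\le n^{-\epsilon r}\le1/n.$$

Combine this with (6) and with (4) at $\lambda=n^\epsilon y$. Since $Q\tau/n=\tau^{-\theta}=(Q/n)^{\theta/(1+\theta)}\ge1/n$, we conclude that

$$\mathbf P(v_i\in\hat S)\le n^{2\epsilon}(Q/n)^{\theta/(1+\theta)}\le n^{3\epsilon}(Q/n)^{1/\eta}.\qquad\square$$

### 3.3 Proof of Theorem 3.1

Choose $\epsilon$ with $3\epsilon<\delta/\eta$, and work under $\mathbf P$. By Proposition 3.4, a list of $Q$ nodes contains $o(n^{-b}k)$ members in expectation. This proves part 1.

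**Adaptive labels.** Treat the output as one more round of labels, so that at most $2Q$ nodes are requested in all. Call position $i$ a *fresh hit* if $v_i$ is requested in some round and no $v_j$ with $|j-i|<d$ was requested in an earlier round.

Fix $i$. Simulate the algorithm, answering "member" exactly for the nodes $v_j$ with $|j-i|\ge d$, and stop if it exceeds its budget. The simulation makes the same requests as the real run, up to and including the first round that requests an undisclosed member. So if $i$ is a fresh hit, then $v_i$ is among the at most $2Q$ nodes requested in the simulation. Proposition 3.4 applies to this set. Summing over $i$, the expected number of fresh hits is $o(n^{-b}k)$, for any number of rounds.

If any member is requested, there is a fresh hit. This proves part 3.

By induction, a member first requested in round $j$ lies within $(j-1)d$ positions of a fresh hit. With $R=\lceil n^b\rceil$ rounds followed by the output, each fresh hit accounts for at most $2Rd+1$ members. The expected number of members requested is thus at most

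$$(2Rd+1)\,k\,n^{3\epsilon}(2Q/n)^{1/\eta}\le k\,n^{3\epsilon-\delta/\eta+o(1)}=o(k).$$

This proves part 2.

**The linear bound.** Let $u=\lfloor k/(6B)\rfloor$, and let $T$ consist of the first $k-u$ nodes of $P$. Each node outside $P$ is adjacent to $T$ independently with probability at least $(1-o(1))k/(2Bn)$. By Lemma 3.3, the unplanted graph therefore has, with high probability, a connected set of size $k-u$ with $2u$ outside neighbors. Pair these neighbors, and form $S$ by adding a uniformly random node from each pair.

Write $\mathcal D_j=\gamma\mathcal D+(1-\gamma)\mathcal D_j'$ for $j=0,1$, with a common law $\mathcal D$ and a constant $\gamma>0$. With high probability, at least $\gamma^2u/2$ pairs draw both signals from $\mathcal D$. Disclose which pairs these are, and disclose the choices in all other pairs. The undisclosed choices remain independent fair bits, and a label reveals at most one of them. With $o(k)$ labels, the probability of getting them all right is $2^{-\Omega(k)}$. □

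## 4 Algorithms for generative models

### 4.1 Balanced networks

We now prove the upper bounds in Theorem 2.1. Fix $0<b\le\kappa$ and $\delta>0$, and put $R=\lceil n^b\rceil$. For each $v\in S$, fix a connected set $S_v\subseteq S$ of size $\min\{R,k\}=\Theta(n^b)$ that contains $v$.

If a set of nodes meets every $S_v$, it yields exact recovery in $R$ rounds. Label that set first, and in each later round label all new neighbors of known members. With high probability $G$ has maximum degree at most $\Delta=\lceil\log n\rceil$, so the later rounds use at most $k\Delta$ labels.

If $\eta=1$, select each node independently with probability $\min\{1,n^{-b+\delta/2}\}$. With high probability this set has at most $n^{1-b+\delta}$ nodes, contains $n^{-b}k$ members, and meets every $S_v$. From now on assume $\eta>1$, that is, $\theta_*<\infty$.

We search over trees with long legs. They have few possible shapes, yet every community contains many of them.

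**Definition 4.1.** *An $(m,h)$-tree is built from one node by $m$ steps, each of which attaches a path of $h$ new nodes to an existing node. It has $N=mh+1$ nodes.*

**Lemma 4.2.** *Let $K_0=N\Delta^{h+1}$. A connected graph with $j$ nodes and maximum degree at most $\Delta$ contains at least $(j-K_0)/(\Delta K_0)$ disjoint $(m,h)$-trees.*

*Proof.* Root a spanning tree. Repeatedly cut off the subtree of a lowest node whose subtree has at least $K_0$ nodes. Each piece has at most $\Delta K_0$ nodes, and fewer than $K_0$ nodes are left over.

Within a piece, start from any node. While the current tree has fewer than $N$ nodes, fewer than $K_0$ nodes of the piece are within distance $h$ of it. The first $h$ steps of a shortest path to a more distant node supply the next leg. □

**The parameters.** Put $F=\max\{1,n^{1-\eta b+\delta/2}\}$. Choose $\theta>\theta_*$ so close to $\theta_*$ that

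$$1-\frac{b(1+\theta_*)}{\theta}<\max\{0,\,1-\eta b+\delta/2\}.\tag{8}$$

Let $\mathcal I$ be the Cramér rate function of $\log(L/c)$ under $\mathcal D_1$. Since $\sup_a(\theta a-\mathcal I(a))=\psi(\theta)>0$, there is $a>0$ with $\mathcal I(a)<\theta a$. Set

$$t=n^{b/\theta},\qquad h=\lceil\sqrt{\log n}\rceil,\qquad m=\Big\lceil\frac{\log t}{ah}\Big\rceil.$$

Then $aN\ge\log t$ and $N=(1+o(1))(\log t)/a$. Both $K_0$ and $(AN)^m$ are $n^{o(1)}$.

Call an $(m,h)$-tree $T$ in $G$ *bright* if

$$\sum_{v\in T}\log L(x_v)-N\log c\ \ge\ \log t.$$

Up to an additive constant, the left side is a prize-collecting Steiner objective with prizes $\log L(x_v)$ and edge cost $\log c$.

**The algorithm.**

- *Step 1. Pack:* Enumerate the $(m,h)$-trees of $G$, and greedily choose a maximal family $\mathcal T$ of node-disjoint bright trees.
- *Step 2. List or label:* To produce a list, output the nodes of the first $\lceil F+n^{-b}k\rceil$ trees of $\mathcal T$, or of all its trees if there are fewer. For exact recovery, label every node of $\mathcal T$ and continue through neighbors as above.

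**Few bright trees avoid $S$.** By (1), the expected number of constructions of $(m,h)$-trees in $G$ is at most

$$n(NAc_n^h)^m=n^{1+o(1)}c^N.$$

The same bound holds for partial constructions. By Markov's inequality, these counts are at most $n^{1+o(1)}c^N$ with high probability. This event depends only on $G$, and on it the enumeration takes polynomial time. We stop the algorithm if it exceeds its time or cost budget.

Fix such a graph with maximum degree at most $\Delta$, and fix any $S$. By (2) and $\psi(\theta_*)\le0$, a tree disjoint from $S$ is bright with probability at most $c^{-N}t^{-(1+\theta_*)}$. By (8) and Markov's inequality, with high probability at most $F$ bright trees avoid $S$.

**Bright trees occur throughout $S$.** Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) says that a sum of $N$ independent copies of $\log(L/c)$ is at least $aN$ with probability at least $e^{-(\mathcal I(a)+o(1))N}$. As $\mathcal I(a)<\theta a$, a tree inside $S$ is bright with probability at least $n^{-b+\zeta}$, for some constant $\zeta>0$. Disjoint trees are bright independently.

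By Lemma 4.2, each $S_v$ contains $n^{b-o(1)}$ disjoint trees. The probability that none is bright is at most $\exp(-n^{\zeta-o(1)})$. So with high probability every $S_v$ contains a bright tree. By maximality, $\mathcal T$ then meets every $S_v$. At most $k$ trees of $\mathcal T$ meet $S$, so exact recovery uses at most $N(k+F)+k\Delta$ labels. This proves the upper bound in part 2, with $b=\kappa$ covering unlimited rounds.

Similarly, Lemma 4.2 and a Chernoff bound show that, with high probability, $S$ contains at least $kn^{-b+\zeta/2}$ disjoint bright trees. Each meets a tree of $\mathcal T$, and each tree of $\mathcal T$ meets at most $N$ of them. Hence at least $n^{-b}k$ trees of $\mathcal T$ meet $S$. Since at most $F$ do not, the list contains at least $n^{-b}k$ members. Its length is at most $N\lceil F+n^{-b}k\rceil$. This completes the proof of Theorem 2.1. □

### 4.2 The small world model and other sparse networks

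Section 4.1 uses only two facts about the network: the maximum degree is at most $\Delta$, and the row sums of $M^j$ are $O(c_n^j)$. Both hold with $c_n=c$ whenever edges are independent and all expected degrees are at most $c$. Indeed, the row sums are then at most $c^j$, and a degree reaches $\Delta$ with probability at most $c^\Delta/\Delta!=o(1/n)$.

**Corollary 4.3.** *Keep the assumptions on $k$ and the signals. The upper bounds in Theorem 2.1 hold for every network with independent edges and expected degrees at most a constant $c>1$.*

This includes the small world model with independent edges, and the exponential tail family of Chiang et al. with its hidden states fixed. At the level of exponents, $G_{n,c/n}$ is thus a hardest network among those with expected degrees at most $c$. We do not claim a matching lower bound for the small world model.

### 4.3 The power law graph

Chiang et al. show that a power law network can be useless for lists of length $O(k)$ with uniform signals (their Proposition 4.8). For our signals, the obstruction extends to much longer lists, and the community need not contain a hub.

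In the Chung–Lu model, $M_{uv}=\min\{1,w_uw_v/\sum_zw_z\}$. Assume that the weights are bounded below by a positive constant, that $\sum_vw_v=O(n)$, and that

$$\lim_{D\to\infty}\liminf_{n\to\infty}\frac1n\sum_{v:\,w_v\le D}w_v^2=\infty.$$

Power laws with exponent in $(2,3]$ satisfy these conditions, with or without a cutoff at order $\sqrt n$.

**Corollary 4.4.** *Keep the assumptions on $k$ and the signals, and consider such a Chung–Lu network. For every $\delta>0$ there is a constant $D$ such that parts 1–3 of Theorem 3.1 hold with $\eta$ replaced by $1$, even for paths whose nodes all have weight at most $D$.*

*Proof.* For large $D$, the set $V_D=\{v:w_v\le D\}$ has at least $n/2$ nodes. Its edge probabilities are $\Theta(1/n)$ and form a rank-one matrix with top eigenvalue $\sum_{V_D}w_v^2/\sum_Vw_v\le D$. Pass to any subsequence along which this eigenvalue converges. The choice of $D$ makes every such limit as large as we wish.

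For each fixed $\theta>0$, we have $\psi(\theta)<0$ once $c$ is large. We can therefore ensure that $G[V_D]$ is balanced with $\eta\le1+\delta/2$. When $S\subseteq V_D$, the remaining edges and signals can be simulated without knowing $S$. Apply Theorem 3.1 to $G[V_D]$ with $\delta/2$ in place of $\delta$. Its estimates have polynomial slack, so the constant ratio between $|V_D|$ and $n$ has no effect. □

Thus a list capturing a fraction $n^{-b}$ needs $n^{1-b-o(1)}$ nodes, however strong the fixed signals are. A random list attains this exponent.

## 5 The Gaussian signal case: what weak signals are worth

Let $\mathcal D_0=N(0,1)$ and $\mathcal D_1=N(\mu,1)$, with $\mu\ge0$. Then $\psi(\theta)=\theta\big((1+\theta)\mu^2/2-\log c\big)$, which gives the following.

**Corollary 5.1.** *For Gaussian signals on a balanced network with $0<\kappa<1/2$, Theorem 2.1 holds with*

$$\eta=\frac{2\log c}{2\log c-\mu^2}\quad\text{if }\mu^2<2\log c,\qquad\eta=\infty\quad\text{otherwise}.$$

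*In particular, exact recovery with unlimited rounds has cost exponent $\kappa$ if and only if*

$$\mu^2\ \ge\ \frac{1-2\kappa}{1-\kappa}\cdot2\log c.$$

For comparison, suppose there is no network and $S$ is a uniformly random $k$-set. Disclose all members but one. By Hölder's inequality, a list of $Q$ nodes contains the last member with probability at most $(\mathrm E_0L^r)^{1/r}\big(Q/(n-k)\big)^{1-1/r}$, for every $r>1$. So lists have the same exponent as random guessing. By the simulation in Section 3.3, exact recovery needs $n^{1-o(1)}$ labels.

The table shows the resulting costs at $k=\Theta(n^{1/4})$, the largest size in the Gaussian analysis of Chiang et al.

| Available information | Labels for exact recovery with unlimited rounds |
|---|---|
| Signals only, any fixed $\mu$ | $n^{1-o(1)}$ |
| Network only | $n^{3/4+o(1)}$ |
| Both, $\mu^2=\log c$ | $n^{1/2+o(1)}$ |
| Both, $\mu^2\ge\frac43\log c$ | $n^{1/4+o(1)}$ |

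The range $\frac43\log c\le\mu^2<2\log c$ shows both the limit and the reach of their approach. By Theorem 3.1, any label-free list capturing a constant fraction of $S$ needs $n^{1-o(1)}$ nodes, so no algorithm can extend their Proposition 5.1 to this range. Yet small Steiner trees still supply leads from which $k\,n^{o(1)}$ accurate labels recover the whole community.
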